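# Prescribing the minimal intersection radii of $n$ growing, non-homogeneous ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the inverse problem for the Minimal Intersection Radius (MIR) of growing, non-homogeneous ellipsoids. Giunti, Hill, and Ye showed that the MIR, as a function of the subfamily, is LP-type. We prove a converse: every non-degenerate LP-type function that vanishes on singletons is exactly the MIR function of some ellipsoids. For degenerate functions, we show that the question contains the realizability problem for convex polytopes. We also determine the ambient dimension needed to make the subfamilies of at most $k$ out of $n$ ellipsoids meet in any prescribed order compatible with inclusion. For fixed $k$, it is $\Theta(n^{(k-1)/2})$. In this dimension the radii themselves can be prescribed, subject only to strict monotonicity if $k\le3$, and to a relative gap of $\sqrt{(\log n)/n}$ between nested subfamilies if $k\ge4$.

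## 1 Introduction

In this paper, we ask which numbers can occur as the minimal intersection radii of a collection of growing ellipsoids. We are given a radius for each subset $S$ of $\{1,\dots,n\}$. We look for $n$ centers and $n$ orientation matrices such that, for every $S$, the ellipsoids indexed by $S$ first share a point at the given radius. In the language of persistence theory, we ask which filtrations are ellipsoidal Čech filtrations.

The question comes from the work of Giunti, Hill, and Ye [10], who compute the MIR in order to build such filtrations. For balls, the radii are very rigid: the pairwise radii satisfy the triangle inequality, they determine all other radii, and dimensions beyond $n-1$ give nothing new. These facts come from the equivalence with the minimal enclosing ball, and it is shown in [10] that this equivalence breaks down for non-homogeneous ellipsoids. It is also shown there that one piece of structure survives, namely the two axioms of an LP-type problem. It is then natural to ask whether anything else survives. Any further law could be used to bound or skip MIR computations.

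We show that, outside degenerate position, there is no further law valid in all dimensions. Every non-degenerate LP-type function that vanishes on singletons is an MIR function, and the ellipsoids can be written down explicitly (see Section 2.1). Almost every family of ellipsoids is non-degenerate, so this settles the generic case. In degenerate position there are further laws, and they encode which lattices are face lattices of polytopes (see Section 2.2).

The explicit construction uses one dimension for each basis of the LP-type problem, so we then ask how many dimensions are really needed. In persistence computations, only the subsets of at most $k$ ellipsoids matter, and the cases of interest in [10] are $k=3,4$. We prove that the answer is $\Theta(n^{(k-1)/2})$ (see Section 3). For example, any positive numbers assigned to the pairs are the pairwise radii of $n$ ellipsoids in dimension $O(\sqrt n)$. Any strictly monotone positive radii for pairs and triples occur in dimension $O(n)$. For quadruples, dimension of order $n^{3/2}$ is needed, so new behavior keeps appearing long after the dimension exceeds the number of ellipsoids.

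### 1.1 Related work

Several realization problems in the literature are close to ours, but they differ in the shapes allowed or in the data prescribed.

LP-type problems were introduced by Sharir and Welzl [15]. The closest earlier representation theorem is due to Gärtner, Matoušek, Rüst, and Škovroň [8], who represent every LP-type problem by subsets of a linearly ordered set whose points are classes of bases. We borrow from them the idea of using one point per basis. Their representation involves no convexity, and it also covers the degenerate problems, which ellipsoids do not. Bauer and Edelsbrunner [4] proved that the Čech radius function of generic balls is a generalized discrete Morse function. Our Theorem 2.7 gives a converse once balls are replaced with ellipsoids. Ellipsoids are known to be universal for a different structure, finite convex geometries [12], and inverse problems for the barcodes of balls are studied in [5].

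The dimension question has been studied for balls and $k=2$. Every linear order on the pairs is the order of the distances between $n$ points in $\mathbb R^{n-2}$ [1], and almost all orders need dimension $\Omega(n)$ [7]. Our lower bound follows the sign-counting method used in [7], which becomes sharp here thanks to the certificate of [10]. At the other extreme, every complex whose faces have at most $k$ vertices is the nerve of arbitrary convex sets in $\mathbb R^{2k-1}$, by a theorem of Wegner and Perel'man (see [16]).

The exponent $(k-1)/2$ is known in cryptography, where it governs the message size of linear protocols for the conditional disclosure of secrets [6, 9, 13]. Our Lemma 3.3 is the index-splitting idea of those protocols, written as a matrix product, and Lemma 3.4 plays the role of what is called robustness in [2]. Those works decide a yes-or-no condition, whereas we need exact real values on subsets of all sizes up to $k$ at once. To the best of our knowledge, the inverse problem for the MIR has not been considered before.

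## 2 Radius functions

We write $I_n=\{1,\dots,n\}$, and all subsets of $I_n$ are non-empty unless stated otherwise. The symbol $\Delta^S$ denotes the set of probability vectors supported in $S$. The main symbols are listed in Appendix A.

**Definition 2.1.** A **family of growing ellipsoids** in $\mathbb R^d$ consists of centers $c_i\in\mathbb R^d$ and symmetric positive definite (PD) orientation matrices $A_i$, for $i\in I_n$. Its $i$-th ellipsoid at radius $r$ is $\{x: f_i(x)\le r^2\}$, where $f_i(x)=(x-c_i)^\top A_i(x-c_i)$. Its **MIR function** is given by
$$\operatorname{MIR}(S)^2=\min_{x\in\mathbb R^d}\max_{i\in S}f_i(x).$$

**Definition 2.2.** A **radius function** is a real function $\ell$ on the subsets of $I_n$ that vanishes on singletons and is monotone under inclusion. It is **LP-type** if $S\subseteq T$ and $\ell(S)=\ell(T)=\ell(S\cup\{i\})$ imply $\ell(T\cup\{i\})=\ell(T)$. A **basis** of $S$ is a minimal $B\subseteq S$ with $\ell(B)=\ell(S)$. The function is **non-degenerate** if every set has exactly one basis.

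Every MIR function is an LP-type radius function [10, Section 2.3]. Our question is the following.

> **Q:** Which LP-type radius functions are MIR functions, and in which ambient dimension?

We start by recalling two facts. The first is the optimality certificate of [10, Section 2.1].

**Lemma 2.3.** *For every family and every $S$, the following hold.*

1. *The minimum in Definition 2.1 is attained at a unique point $x_S$.*
2. *We have $x=x_S$ if and only if $\sum_i\lambda_i\nabla f_i(x)=0$ for some $\lambda\in\Delta^S$ supported on the indices attaining $\max_{i\in S}f_i(x)$.*
3. *We have $\operatorname{MIR}(S)^2=\max_{\lambda\in\Delta^S}h(\lambda)$, where $A(\lambda)=\sum_i\lambda_iA_i$ and*
$$h(\lambda)=\sum_i\lambda_ic_i^\top A_ic_i-\Big(\sum_i\lambda_iA_ic_i\Big)^{\!\top}A(\lambda)^{-1}\Big(\sum_i\lambda_iA_ic_i\Big).$$

By the last item, the MIR depends continuously on the centers and orientation matrices. The second fact is classical (see [8]).

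**Lemma 2.4.** *Let $\ell$ be LP-type, and set $\overline S=\{i:\ell(S\cup\{i\})=\ell(S)\}$. Then $\ell(\overline S)=\ell(S)$.*

*Proof.* Add the elements of $\overline S$ to $S$ one at a time. By the LP-type property, no step changes the value. ∎

### 2.1 LP-type problems as MIR problems

We fix the points where the ellipsoids should meet, and then build the ellipsoids around them. Let $\mathcal N$ be a finite set, whose elements we call **nodes**. Our ambient space is the hyperplane
$$H=\Big\{x\in\mathbb R^{\mathcal N}:\sum_\nu x_\nu=1\Big\},$$
and the meeting points are the standard basis vectors $e_\nu$.

**Lemma 2.5.** *Let $o\in\mathcal N'\subseteq\mathcal N$. Suppose that the rows and columns indexed by $\mathcal N'$ of a symmetric matrix $M$ are given, that row $o$ is zero, and that the block indexed by $\mathcal N'\setminus\{o\}$ is PD. Then $M$ has a positive semidefinite completion such that $f(x)=x^\top Mx$ defines a growing ellipsoid in $H$ with center $e_o$.*

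*Proof.* Fill the missing block with a large multiple of the identity. By the Schur complement criterion, the block indexed by $\mathcal N\setminus\{o\}$ is then PD. Hence $M$ is positive semidefinite with kernel $\mathbb Re_o$. Thus $f(x)=(x-e_o)^\top M(x-e_o)$, and $M$ is PD on the directions of $H$, since $e_o$ is not parallel to $H$. ∎

**Lemma 2.6.** *Let $f_i(x)=x^\top M^ix$, for $i\in I_n$, be obtained from Lemma 2.5. Suppose that a node $\nu$, a set $S$, a vector $\lambda\in\Delta^S$, and a number $a$ satisfy*
$$M^i_{\nu\nu}=a\ \text{ for all } i\in S,\qquad \sum_i\lambda_iM^i_{\nu\mu}=a\ \text{ for all }\mu\in\mathcal N.$$
*Then $\operatorname{MIR}(S)^2=a$.*

*Proof.* The point $e_\nu$ shows that $\operatorname{MIR}(S)^2\le a$. Set $M=\sum_i\lambda_iM^i$. For every $x\in H$ we have $e_\nu^\top Mx=a$, and therefore
$$\max_{i\in S}f_i(x)\ge x^\top Mx=a+(x-e_\nu)^\top M(x-e_\nu)\ge a. \qquad ∎$$

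It remains to find PD blocks that are compatible with these linear conditions. They come from the kernel $\min(s,t)$, the covariance of Brownian motion.

**Theorem 2.7.** *Every non-degenerate LP-type radius function with $N$ bases is the MIR function of a family of growing ellipsoids in $\mathbb R^{N-1}$.*

*Proof.* Let the nodes be the bases, and write $a_B=\ell(B)^2$. Singletons are bases, and every other basis has $a_B>0$. Moreover, $\overline{\{i\}}=\{i\}$, since a pair with value zero would have two bases.

For a small $\eta>0$, define
$$G_{BC}=\begin{cases}a_B-\eta&\text{if } B\ne C\text{ and }a_B=a_C>0,\\ \min(a_B,a_C)&\text{otherwise.}\end{cases}$$
We claim that $G$ is PD on the bases that are not singletons. Let $0=v_0<v_1<\dots<v_p$ be the distinct values $a_B$. For a vector $x$ supported on those bases, let $\sigma_j$ be the sum of the $x_B$ with $a_B=v_j$. Then
$$x^\top Gx=\sum_{j=1}^p(v_j-v_{j-1})(\sigma_j+\dots+\sigma_p)^2-\eta\|\sigma\|^2+\eta\|x\|^2.$$
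The first sum is a PD form in $\sigma$, so it is at least $\eta\|\sigma\|^2$ when $\eta$ is small. This proves the claim.

Fix $i$, and let $\mathcal N_i=\{B:i\in\overline B\}$. For $B\in\mathcal N_i$ and any node $C$, set
$$M^i_{BC}=M^i_{CB}=\begin{cases}G_{BC}&\text{if } i\in\overline C,\\[2pt] \dfrac{|B|\,a_B-|B\cap\overline C|\,G_{BC}}{|B\setminus\overline C|}&\text{if } i\in B\setminus\overline C,\\[6pt] 0&\text{otherwise.}\end{cases}$$
The row of $\{i\}$ is zero. No other singleton lies in $\mathcal N_i$, so the block indexed by the remaining nodes of $\mathcal N_i$ is PD. Lemma 2.5 now gives the $i$-th ellipsoid.

Let $S$ be any set, and let $B$ be its basis. By monotonicity, $S\subseteq\overline B$, so $M^i_{BB}=a_B$ for all $i\in S$. By Lemma 2.6 with $\lambda$ uniform on $B$, it suffices to check that
$$\sum_{i\in B}M^i_{BC}=|B|\,a_B\quad\text{for every node } C.$$
If $B\not\subseteq\overline C$, this holds by the definition of $M^i_{BC}$. If $B\subseteq\overline C$, then $a_B\le a_C$ by Lemma 2.4. Equality would make both $B$ and $C$ bases of $\overline C$, and so it forces $B=C$. Hence each summand equals $G_{BC}=a_B$. We conclude that $\operatorname{MIR}(S)^2=a_B=\ell(S)^2$. ∎

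The next result shows that Theorem 2.7 accounts for almost all families.

**Proposition 2.8.** *For all $n,d\ge1$, the families in $\mathbb R^d$ with a degenerate MIR function form a set of measure zero.*

*Proof.* We may assume that the centers are distinct. Suppose that some set has two bases $B\ne C$, and pick $i\in B\setminus C$. The vector $\lambda$ given by Lemma 2.3 for $B$ has full support, since its support has the same MIR as $B$. Thus $f_i(x_B)=\operatorname{MIR}(B)^2>0$.

Replace $A_i$ with $tA_i$ for $t>1$. The function $\max_{j\in B}f_j$ decreases nowhere, and it strictly increases at its unique minimizer. Hence $\operatorname{MIR}(B)$ strictly increases, while $\operatorname{MIR}(C)$ is unchanged. Therefore, the semi-algebraic set of families in which $B$ and $C$ are bases with the same positive value meets each ray $\{tA_i:t>0\}$ at most once when the other data are fixed. It has measure zero by Fubini's theorem. ∎

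**Corollary 2.9.** *Every strictly monotone radius function is an MIR function, and every radius function is a limit of MIR functions.*

*Proof.* A strictly monotone function is LP-type, and each set is its own unique basis. Any radius function becomes strictly monotone after adding $\varepsilon(|S|-1)$. ∎

We note that the non-degenerate LP-type radius functions are exactly the generalized discrete Morse functions, in the sense of [4], on the full simplex that vanish on its vertices. The intervals of the discrete gradient are the intervals $[B,\overline B]$.

### 2.2 Non-equivalence in the degenerate case

We now show that non-degeneracy cannot be dropped. Let $\mathcal U$ be a non-empty collection of subsets of $I_n$ that is closed under taking supersets and contains no singleton. For $0<\varepsilon<1$, define
$$\ell_{\mathcal U,\varepsilon}(S)^2=\begin{cases}1&\text{if } S\in\mathcal U,\\ 1-\varepsilon^{|S|-1}&\text{otherwise.}\end{cases}$$
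This is an LP-type radius function, because two distinct nested sets have the same value only when both lie in $\mathcal U$.

**Theorem 2.10.** *The function $\ell_{\mathcal U,\varepsilon}$ is an MIR function for some $\varepsilon$ if and only if there are real vectors $g_1,\dots,g_n$ with*
$$\mathcal U=\big\{S:0\in\operatorname{conv}\{g_i:i\in S\}\big\}.\tag{1}$$
*In that case, it is an MIR function for all sufficiently small $\varepsilon$.*

*Proof.* Suppose that it is an MIR function. Let $x^*=x_{I_n}$ and $g_i=(\nabla f_i(x^*),\,1-f_i(x^*))$. The last coordinates of these vectors are non-negative. By Lemma 2.3, we have $\operatorname{MIR}(S)=1$ if and only if some $\lambda\in\Delta^S$, supported on the indices with $f_i(x^*)=1$, satisfies $\sum_i\lambda_i\nabla f_i(x^*)=0$. This is (1).

Conversely, assume (1). For each $B\notin\mathcal U$, choose by separation a vector $\xi_B$ such that the numbers $u_{i,B}=\langle g_i,\xi_B\rangle$, defined for all $i\in I_n$, are positive for $i\in B$. Choose $\lambda^B\in\Delta^B$ with full support and with most of its weight on an index of $B$ minimizing $u_{i,B}$. After rescaling $\xi_B$, we have
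$$\sum_{i\in B}\lambda^B_iu_{i,B}=1\qquad\text{and}\qquad u_{i,B}>\tfrac12\ \text{ for all } i\in B.$$
These choices do not depend on $\varepsilon$. Write $\varepsilon_B=\varepsilon^{|B|-1}$.

The nodes are the sets $B\notin\mathcal U$ and one extra node $*$. Let $\mathcal N_i$ consist of $*$ and the nodes containing $i$. Set $M^i_{**}=1$, and $M^i_{*B}=1-\varepsilon_Bu_{i,B}$ for every $B\notin\mathcal U$. For nodes $B,C$ containing $i$, define symmetrically
$$M^i_{BC}=\begin{cases}1-\varepsilon_B&\text{if } B=C,\\ 1-\varepsilon_Bu_{i,B}&\text{if } B\subsetneq C,\\ 1-\varepsilon_Bu_{i,B}-\varepsilon_Cu_{i,C}&\text{if } B,C\text{ are incomparable.}\end{cases}$$
Finally, for $B\not\subseteq C$, give the entries $M^i_{BC}$ with $i\in B\setminus C$ the common value for which $\sum_i\lambda^B_iM^i_{BC}=1-\varepsilon_B$. This is possible because $\lambda^B$ has full support.

The row of $\{i\}$ in $M^i$ is zero. Consider the block on the rest of $\mathcal N_i$ in the basis formed by $e_*$ and the vectors $(e_B-e_*)/\sqrt{\varepsilon_B}$. Its diagonal entries are $1$ and $2u_{i,B}-1>0$. Its other non-zero entries are $-u_{i,B}\sqrt{\varepsilon_B}$ with $|B|\ge2$, and $u_{i,C}\sqrt{\varepsilon_C/\varepsilon_B}$ with $B\subsetneq C$. These tend to zero with $\varepsilon$, so the block is PD for small $\varepsilon$, and Lemma 2.5 applies.

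For $B\notin\mathcal U$, Lemma 2.6 with the node $B$ and the weights $\lambda^B$ gives $\operatorname{MIR}(B)^2=1-\varepsilon_B$. For $S\in\mathcal U$, take $\lambda\in\Delta^S$ with $\sum_i\lambda_ig_i=0$. Then $\sum_i\lambda_iM^i_{*B}=1$ for every $B$, and Lemma 2.6 with the node $*$ gives $\operatorname{MIR}(S)=1$. ∎

For instance, three non-zero vectors cannot point in pairwise opposite directions. Hence the LP-type function on $I_3$ that equals $1$ on all pairs and on the triple is not an MIR function.

More generally, let $\mathcal L$ be a finite lattice with more than two elements in which every element is a join of atoms and a meet of coatoms. List the coatoms, each one twice, as $F_1,\dots,F_n$, and set $\phi(z)=\{i:z\not\le F_i\}$ for $z\in\mathcal L$. Let $\mathcal U$ consist of the supersets of the sets $\phi(v)$, where $v$ is an atom.

**Corollary 2.11.** *For this $\mathcal U$, the function $\ell_{\mathcal U,\varepsilon}$ is an MIR function for some $\varepsilon$ if and only if $\mathcal L$ is the face lattice of a convex polytope.*

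*Proof.* The map $\phi$ is an order embedding that sends joins to unions. Hence $\mathcal L$ is isomorphic to the lattice of unions of minimal members of $\mathcal U$, including the empty union.

If (1) holds, consider the polytope $\{\lambda\in\Delta^{I_n}:\sum_i\lambda_ig_i=0\}$. The supports of its vertices are the minimal members of $\mathcal U$, and its faces correspond to the unions of these supports. Its face lattice is therefore $\mathcal L$.

Conversely, given a polytope with face lattice $\mathcal L$, choose non-negative affine functions on it that vanish exactly on the facets $F_i$. Since the polytope is bounded, they can be scaled to sum to $1$. They then identify it with the intersection of $\Delta^{I_n}$ and the kernel of some matrix. The columns of this matrix satisfy (1). ∎

Recognizing face lattices is complete for the existential theory of the reals [14]. Thus one should not expect a description of the degenerate MIR functions as simple as Theorem 2.7.

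## 3 Ambient dimension

Throughout this section, $n\ge k\ge2$, and the constants in $O$, $\Omega$, and $\Theta$ depend only on $k$. We write $K$ for the collection of sets $S\subseteq I_n$ with $2\le|S|\le k$.

**Definition 3.1.** A vector $a\in\mathbb R_{>0}^K$ of squared radii has **gap** $\gamma\in(0,1)$ if $a_B\le(1-\gamma)a_D$ for all $B\subsetneq D$ in $K$. It is **admissible** if $k\le3$ and it is strictly monotone, or if $k\ge4$ and it has gap $\sqrt{(\log n)/n}$. A **filtration order** is a linear order on $K$ that extends inclusion.

Admissibility places no condition on incomparable sets, and no upper bound on the ratios between the radii. We fix an admissible $a$ and realize it in three steps. We encode it in least-squares problems, store these problems in affine subspaces (flats), and thicken the flats into ellipsoids. The last step slightly changes the radii. To correct for this, we perform the construction continuously for all vectors $b$ near $a$.

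### 3.1 Radii as least-squares problems

We use the Johnson–Lindenstrauss lemma [11]. It states that, for any $p\ge2$ vectors in a Hilbert space and $0<\eta<1$, some linear map into dimension $O(\eta^{-2}\log p)$ changes each of their squared norms by a factor in $[1-\eta,1+\eta]$.

**Lemma 3.2.** *There are an integer $\tau$, a closed cube $Q\subset\mathbb R^K_{>0}$ centered at $a$, and, for all $i\in B\in K$, a system*
$$\mathcal E_{i,B}:\quad U_{i,B}\,y=v_{i,B}(b)$$
*of two linear equations in $y\in\mathbb R^\tau$, such that the following hold.*

1. *We have $\tau=1$ if $k=2$, and $\tau=O(n)$ otherwise.*
2. *The matrix $U_{i,B}$ is constant, and $v_{i,B}$ is continuous in $b\in Q$.*
3. *The systems with $|B|=k$ involve only one fixed coordinate $y_0$ of $y$.*
4. *For all $b\in Q$ and $i\in D\in K$,*
$$\min\big\{\|y\|^2: y\text{ solves }\mathcal E_{i,B}\text{ for all } B\in K\text{ with } i\in B\subseteq D\big\}=b_D.$$

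*Proof.* We allow the equation $0=0$. For $k=2$, take $y_0=\sqrt{b_B}$. Now let $k\ge3$, and let $\gamma$ be a gap of $a$, equal to $\sqrt{(\log n)/n}$ if $k\ge4$. Fix $i$. In this proof, $B$ and $D$ range over the members of $K$ that contain $i$. The unknown splits into blocks $y=(y',y^{(2)},\dots,y^{(k-1)},y_0)$. The first equation will produce slightly less than $b_D$, and the second will supply the difference.

*The first equation.* Set $L=2^{k+2}$, $\eta=\gamma L^{-k}$, and $\hat a_B=(1-\eta L^{|B|})a_B$. For $B\subsetneq D$ we have
$$0<\hat a_B<a_B\le(1-\gamma)a_D\le\hat a_D.$$
For $|B|<k$, let $\chi_B\in L^2(\mathbb R)$ be the indicator function of $[0,\hat a_B]$. Let $V_D$ be the span of the $\chi_B$ with $B\subseteq D$.

There is a linear map $\Pi$ from the span of all $\chi_B$ into a space of dimension $O(n)$ such that
$$\|z\|^2\le\|\Pi z\|^2\le(1+\eta)\|z\|^2\quad\text{for all } D\text{ and all } z\in V_D.$$
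For $k=3$, there are only $n-1$ functions, and we take an isometry. For $k\ge4$, there are at most $n^k$ spaces $V_D$, each of dimension less than $2^k$. We apply the Johnson–Lindenstrauss lemma to an orthonormal basis of each $V_D$ and its pairwise sums, with accuracy a small constant multiple of $\eta$, and rescale. The dimension is $O(\gamma^{-2}\log n)=O(n)$.

For $|B|<k$, the first equation of $\mathcal E_{i,B}$ is $\langle\Pi\chi_B,y'\rangle=\hat a_B$. For $|B|=k$, it is $0=0$. Let $\alpha_D$ be the least value of $\|y'\|^2$ subject to these equations for $B\subseteq D$.

Among the sets $B\subseteq D$ with $|B|<k$, let $B^*$ maximize $\hat a_B$. Then $\hat a_B=\langle\chi_B,\chi_{B^*}\rangle$ for all these sets, so the equations say that $\langle\Pi z,y'\rangle=\langle z,\chi_{B^*}\rangle$ for all $z\in V_D$. They are solvable since $\Pi$ is injective on $V_D$, and
$$\alpha_D=\max_{0\ne z\in V_D}\frac{\langle z,\chi_{B^*}\rangle^2}{\|\Pi z\|^2}\in\big[(1-\eta)\hat a_{B^*},\ \hat a_{B^*}\big].$$
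We always have $\hat a_{B^*}\le\hat a_D$, and $B^*=D$ if $|D|<k$. Hence
$$a_D-\alpha_D\ge\eta L^{|D|}a_D\ \text{ for all } D,\qquad a_B-\alpha_B\le2\eta L^{|B|}a_B\ \text{ for } |B|<k.$$
Since $D$ has fewer than $2^k=L/4$ proper subsets, the inequalities
$$b_D-\alpha_D>2\sum_{B\subsetneq D}(b_B-\alpha_B)\tag{2}$$
hold for $b=a$. We choose $Q$ so small that they hold for all $b\in Q$ and all $i$, with the numbers $\alpha_D$ kept fixed.

*The second equation.* Choose unit vectors $w_B$, for $|B|<k$, in dimension $O(\log n)$ whose pairwise inner products are at most $2^{-k-1}$ in absolute value. They exist by the Johnson–Lindenstrauss lemma applied to an orthonormal system and its pairwise sums. The second equation of $\mathcal E_{i,B}$ is
$$\langle w_B,y^{(|B|)}\rangle=\sqrt{\delta_B}\ \text{ if } |B|<k,\qquad y_0=\sqrt{\delta_B}\ \text{ if } |B|=k.$$
We define the numbers $\delta_D$ by induction on $|D|$. Let $\beta_D$ be the least value of $\sum_{s<|D|}\|y^{(s)}\|^2$ subject to the second equations for $B\subsetneq D$, and set
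$$\delta_D=b_D-\alpha_D-\beta_D.$$
The Gram matrix of at most $2^k$ of the vectors $w_B$ has all eigenvalues at least $1/2$. Hence these equations are solvable, and $0\le\beta_D\le2\sum_{B\subsetneq D}\delta_B$. By (2) and induction, $0<\delta_D\le b_D-\alpha_D$, and $\delta_D$ is continuous in $b$.

The minimization in item 4 splits over the blocks of $y$. Its value is $\alpha_D+\beta_D+\delta_D=b_D$. ∎

### 3.2 Least-squares problems as intersections of flats

We now want one flat for each index, such that intersecting the flats indexed by $D$ imposes exactly the systems $\mathcal E_{i,B}$ with $B\subseteq D$. The next lemma breaks each system into steps that depend on a single index. It is the source of the square root in the dimension.

**Lemma 3.3.** *Let $s\ge2$, let $t,t'$ be positive integers with $tt'\ge n$, and let $\pi$ be the sequence $(2,\dots,s,1,2,\dots,s)$. For any $2\times\sigma$ matrices $W(\mathbf i)$ indexed by $\mathbf i\in I_n^s$, there are matrices $T_m(j)$, for $1\le m\le2s-1$ and $j\in I_n$, such that*
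$$W(\mathbf i)=T_{2s-1}(i_{\pi(2s-1)})\cdots T_2(i_{\pi(2)})\,T_1(i_{\pi(1)}).$$
*They have at most $\max\{\sigma t^{s-1},2(t')^{s-1}\}$ rows and columns, and they depend continuously on $W$.*

*Proof.* Fix an injection $j\mapsto(p(j),q(j))$ from $I_n$ to $I_t\times I_{t'}$. For $m<s$, let $T_m(j)z=z\otimes e_{p(j)}$. For $z\in\mathbb R^\sigma$, let
$$T_s(j)(z\otimes e_{p_2}\otimes\dots\otimes e_{p_s})=\sum e_{q(j_2)}\otimes\dots\otimes e_{q(j_s)}\otimes W(j,j_2,\dots,j_s)z,$$
where the sum runs over all $(j_2,\dots,j_s)$ with $p(j_l)=p_l$ for each $l$. For $m>s$, let $T_m(j)$ contract the first tensor factor with $e_{q(j)}$. In the product, only the terms with $p(j_l)=p(i_l)$ and $q(j_l)=q(i_l)$ for all $l$ survive. The only such term has $j_l=i_l$ for all $l$. ∎

We apply the lemma once for each $s=2,\dots,k$. If $\mathbf i$ lists the $s$ distinct elements of a set $B$, let $W(\mathbf i)$ be the augmented matrix $(U_{i_1,B}\mid-v_{i_1,B}(b))$. If $\mathbf i$ has a repeated entry, let $W(\mathbf i)=0$. We choose the parameters as follows.

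- For $s=k$, we keep only the column of $y_0$ and the last column. Then $\sigma=2$, and we take $t=t'=\lceil\sqrt n\,\rceil$.
- For $s<k$, we have $\sigma=\tau+1=O(n)$, and we take $t=\lceil n^{(k-3)/(2k-4)}\rceil$ and $t'=\lceil n^{(k-1)/(2k-4)}\rceil$.

In both cases, the resulting matrices $T_{s,m}(j)$ have $O(n^{(k-1)/2})$ rows and columns.

A set $D$ contains many tuples, and their steps must not interfere with each other. We therefore use polynomials as coordinates. A point of the ambient space is a tuple
$$x=\big(y,\ (z_{s,m})_{2\le s\le k,\ 1\le m\le2s-2}\big).$$
Here $y$ is a polynomial map $\mathbb R\to\mathbb R^\tau$, and $z_{s,m}$ is a polynomial map in the variables $X_1,\dots,X_s$ with values in the target space of $T_{s,m}$. All these maps have degree less than $k$ in each variable. Listing their coefficients identifies the ambient space with $\mathbb R^d$, where
$$d=O(n^{(k-1)/2}).$$

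We also set $z_{s,0}=(y(X_1),1)$ for $s<k$, $z_{k,0}=(y_0(X_1),1)$, and $z_{s,2s-1}=0$. For $j\in I_n$, let $\Phi_j(x)$ be the vector of all coefficients of the polynomials
$$\big(z_{s,m}-T_{s,m}(j)\,z_{s,m-1}\big)\Big|_{X_{\pi(m)}=j},\qquad 2\le s\le k,\quad 1\le m\le2s-1.\tag{3}$$
The map $\Phi_j$ is affine in $x$ and continuous in $b$. Its zero set is the $j$-th flat.

**Lemma 3.4.** *The following hold for all $b\in Q$.*

1. *There is a constant $\kappa$, independent of $b$ and $x$, such that for all $i\in B\in K$,*
$$\|U_{i,B}\,y(i)-v_{i,B}(b)\|\le\kappa\max_{j\in B}\|\Phi_j(x)\|.$$
2. *Let $1\le|D|\le k$. For each $i\in D$, let $\bar y_i$ solve $\mathcal E_{i,B}$ for all $B\in K$ with $i\in B\subseteq D$. Then there is a point $x$ with $y(i)=\bar y_i$ and $\Phi_i(x)=0$ for all $i\in D$. It can be chosen as a continuous function of $b$ and the $\bar y_i$.*

*Proof.* We omit the index $s$. For the first claim, list $B$ as a tuple $\mathbf i$ with $i_1=i$, and abbreviate $T_m=T_m(i_{\pi(m)})$. The vector $\rho_m=z_m(\mathbf i)-T_mz_{m-1}(\mathbf i)$ is a value of a polynomial in (3) with $j=i_{\pi(m)}\in B$, so it is a fixed linear function of $\Phi_j(x)$. Telescoping gives
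$$0=z_{2s-1}(\mathbf i)=W(\mathbf i)z_0(\mathbf i)+\sum_{m=1}^{2s-1}T_{2s-1}\cdots T_{m+1}\,\rho_m.$$
The first term on the right is $U_{i,B}\,y(i)-v_{i,B}(b)$, and the matrices $T_m$ are bounded on $Q$. The claim follows.

For the second claim, extend $D$ to a set $D'\subseteq I_n$ with $k$ elements. A polynomial of degree less than $k$ in each of $s$ variables can be prescribed freely on the grid $(D')^s$, and is determined by its values there. Let $y(i)=\bar y_i$ on $D$ and $y(i)=0$ on $D'\setminus D$. For $\mathbf i\in(D')^s$ and $m=1,\dots,2s-1$, define successively
$$z_m(\mathbf i)=\begin{cases}T_m(i_{\pi(m)})\,z_{m-1}(\mathbf i)&\text{if } i_{\pi(m)}\in D,\\ 0&\text{otherwise.}\end{cases}$$

We must check that this agrees with the convention $z_{2s-1}=0$. If all entries of $\mathbf i$ lie in $D$, the last value is $W(\mathbf i)z_0(\mathbf i)$. This vanishes, either because $\mathbf i$ has a repeated entry or by the assumption on $\bar y_{i_1}$. If some entry lies outside $D$, then some step uses the second case, since $\pi$ takes every value in $I_s$. All later values are then zero.

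Now interpolate. For $j\in D$, each polynomial in (3) vanishes on $(D')^{s-1}$, and hence identically. The construction is continuous in $b$ and the $\bar y_i$. ∎

### 3.3 Flats as limits of ellipsoids

**Theorem 3.5.** *For every admissible $a$, there is a family of $n$ growing ellipsoids in dimension $O(n^{(k-1)/2})$ with $\operatorname{MIR}(S)^2=a_S$ for all $S\in K$.*

*Proof.* For $b\in Q$, let $c_i$ be the point given by the second item of Lemma 3.4 for $D=\{i\}$ and $\bar y_i=0$. For $0<\theta\le1$, define
$$f_i(x)=\|y(i)\|^2+\theta^{-1}\|\Phi_i(x)\|^2+\theta\|x-c_i\|^2.$$
Each term is a multiple of the squared norm of an affine map that vanishes at $c_i$, and the last term is PD. Hence $f_i$ defines a growing ellipsoid with center $c_i$. Let $R_\theta(b)\in\mathbb R^K$ be the vector of squared MIRs of this family. It is continuous in $b$.

We claim that $R_\theta(b)\to b$ uniformly on $Q$ as $\theta\to0$. Fix $D\in K$. Below, $\kappa_1,\kappa_2,\kappa_3$ are independent of $b$ and $\theta$.

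For the upper bound, let $\bar y_i$ be the minimizers in Lemma 3.2, so that $\|\bar y_i\|^2=b_D$ for $i\in D$. The corresponding point of Lemma 3.4 lies on all flats indexed by $D$, and it stays bounded as $b$ varies in $Q$. Evaluating there gives
$$R_\theta(b)_D\le b_D+\kappa_1\theta.$$

For the lower bound, consider the optimal point $x_D$ and its component $y$. By the upper bound, $\|\Phi_j(x_D)\|\le\kappa_2\sqrt\theta$ for all $j\in D$. Fix $i\in D$. By Lemma 3.4, the vector $y(i)$ satisfies each system $\mathcal E_{i,B}$ with $B\subseteq D$ up to an error of $\kappa\kappa_2\sqrt\theta$. These systems have a common solution, and their matrices do not depend on $b$. Hence $y(i)$ is within $\kappa_3\sqrt\theta$ of a common solution, and Lemma 3.2 gives
$$\sqrt{R_\theta(b)_D}\ge\|y(i)\|\ge\sqrt{b_D}-\kappa_3\sqrt\theta.$$
This proves the claim.

For small $\theta$, the continuous map $b\mapsto a+b-R_\theta(b)$ therefore sends $Q$ into itself. By Brouwer's theorem it has a fixed point $b$, and at this point $R_\theta(b)=a$. ∎

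### 3.4 The lower bound

A family **induces** a filtration order if its MIR function increases strictly along that order. To count the induced orders, we use two standard facts from real algebraic geometry [3, Chapters 5, 7, and 11].

- **Cylindrical projection.** Consider a formula in $p$ polynomials of degree at most $\delta$, with $P$ free variables and at most $2k$ quantified variables. There are $(2p\delta)^{O(1)}$ polynomials of degree $(2\delta)^{O(1)}$ in the free variables such that the formula has a constant truth value on every connected semi-algebraic set where they have constant signs. The exponents do not depend on $P$.
- **Counting cells.** Any $p$ polynomials of degree at most $\delta$ divide $\mathbb R^P$ into at most $(Cp\delta)^P$ connected semi-algebraic sets of constant signs, where $C$ is an absolute constant.

Definition 2.1 quantifies over a point of $\mathbb R^d$, which is too many variables for the first fact. The certificate of [10] replaces this point with at most $k$ multipliers.

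**Proposition 3.6.** *The families of $n$ growing ellipsoids in $\mathbb R^d$ induce at most $(nd)^{O(nd^2)}$ filtration orders.*

*Proof.* A family is described by $P=nd(d+3)/2$ real parameters. By Lemma 2.3, for $S,T\in K$,
$$\operatorname{MIR}(S)<\operatorname{MIR}(T)\iff\exists\mu\in\Delta^T\ \forall\lambda\in\Delta^S:\ h(\lambda)<h(\mu).$$
Multiply the last inequality by the positive number $\det A(\lambda)\det A(\mu)$. We obtain a formula with at most $2k$ quantified variables, in $O(1)$ polynomials of degree $O(d)$.

Apply cylindrical projection to each of the at most $n^{2k}$ pairs $(S,T)$. This gives $(nd)^{O(1)}$ polynomials of degree $(2d)^{O(1)}$ in the parameters. They divide $\mathbb R^P$ into $(nd)^{O(P)}$ connected sets of constant signs, and the families in one such set induce at most one order. ∎

We collect the results of this section in the following theorem.

**Theorem 3.7.** *Fix $k\ge2$. The least $d$ such that every filtration order on $K$ is induced by $n$ growing ellipsoids in $\mathbb R^d$ is $\Theta(n^{(k-1)/2})$. The same holds for the least $d$ in which every admissible vector of squared radii is realized exactly. Moreover, all but a vanishing fraction of the filtration orders require dimension $\Omega(n^{(k-1)/2})$ as $n\to\infty$.*

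*Proof.* Adding a coordinate, with centers $(c_i,0)$ and orientation matrices $A_i\oplus1$, does not change the MIR function. Theorem 3.5 thus gives the upper bound for admissible vectors. Given a filtration order, assign the squared radius $3^j$ to its $j$-th set. This vector has gap $2/3\ge\sqrt{(\log n)/n}$, so it is admissible, and any family realizing it induces the order.

It remains to prove the last statement. There are at least $\binom nk!=\exp(\Omega(n^k\log n))$ filtration orders, since the sets of size $k$ may come last in any order. If $d\le c\,n^{(k-1)/2}$ with $c\le1$, Proposition 3.6 allows only $\exp(O(c^2n^k\log n))$ of them. For a small constant $c$, this is a vanishing fraction. ∎

## 4 Conclusion and future directions

In this work, we have shown that the LP-type axioms found in [10] describe the non-degenerate MIR functions completely, while the degenerate ones encode the realizability of polytopes. We have also shown that dimension $\Theta(n^{(k-1)/2})$ is necessary and sufficient to realize every filtration order on the subsets of at most $k$ ellipsoids. In particular, a rule for bounding the MIR of a set from above by the MIRs of its proper subsets must use additional information, such as the dimension or the orientation matrices.

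Three questions remain open. First, for $k\ge4$ we do not know whether the gap in Definition 3.1 can be replaced with strict monotonicity. Without the gap, applying Theorem 3.5 to $(1-\gamma)^{-|S|}a_S$, with $\gamma=\sqrt{(\log n)/n}$, still matches any positive monotone radii within a factor $1+O(\gamma)$. Second, our constants grow quickly with $k$. When all subsets are prescribed, Theorem 2.7 uses dimension less than $2^n$, whereas counting parameters only requires dimension of order $\sqrt{2^n/n}$. Third, our ellipsoids can be very elongated. For manifold learning, it would be useful to know which radius functions remain possible when the orientation matrices vary slowly from point to point.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $c_i,\ A_i,\ f_i$ | Center, orientation matrix, and squared Mahalanobis distance of the $i$-th ellipsoid |
| $x_S$ | First common point of the ellipsoids indexed by $S$ |
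| $\Delta^S,\ h(\lambda)$ | Probability simplex on $S$, and the dual function of Lemma 2.3 |
| $\ell,\ \overline S$ | A radius function, and the set of indices whose addition preserves $\ell(S)$ |
| $\mathcal N,\ H,\ M^i$ | Nodes, ambient hyperplane, and matrix of $f_i$ in Section 2 |
| $K$ | Subsets of $I_n$ with at least $2$ and at most $k$ elements |
| $a,\ b,\ Q$ | Prescribed squared radii, a nearby vector, and the cube in which $b$ varies |
| $\mathcal E_{i,B}$ | Linear system attached to $i\in B$ (Lemma 3.2) |
| $\Phi_j$ | Affine map defining the $j$-th flat |
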